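# Minimax Delay over Long Monitoring Horizons in Matrix Factor Models with Weakly Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how fast a break that leaves the row loading space of a matrix factor model can be detected online. The errors satisfy only the moment and summability conditions of He, Kong, Trapani and Yu (2021), which do not impose stationarity. Consider $p_1\times p_2$ observations, a training sample of length $m$ and a horizon $T\ge 2m$. For a fixed small level and break size, and large $m,p_1,p_2$, the minimax delay has order $1+\sqrt{T/\kappa}$. Here $\kappa=p_1p_2$ if the column loadings stay fixed (and $p_2=o(mp_1)$), $\kappa=\max(p_1,p_2)$ if they may change too, and $\kappa=1$ if the two-way structure may be lost. These rates follow from finite-sample bounds that also cover weak breaks and regular delay profiles $d(\nu)$, whose difficulty is measured by $\sum_\nu d(\nu)^{-2}$. The lower bounds hold for all rules. They are attained by eigenvalue rules that know the factor numbers and the constant in the assumptions. We also show that the null limit theorems in the preprint of He et al. fail for long polynomial horizons.

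## 1 Introduction

Let $X_1,X_2,\dots$ be $p_1\times p_2$ matrices with the two-way factor structure
$$X_t=RF_tC'+E_t, \tag{1.1}$$
where $F_t$ is $k_1\times k_2$. He, Kong, Trapani and Yu (2021), henceforth HKTY, monitor (1.1) for breaks in the span of $R$. After a training sample of length $m$, they track the $(k_1+1)$-th eigenvalue of a projected second moment matrix over a rolling window. Their theory rests on a bound for this eigenvalue which, up to logarithms, is
$$\frac1{p_2}+\frac1m+\frac{p_1}{\sqrt{mp_2}}. \tag{1.2}$$
Their theorems are stated for horizons $m^\varsigma$ with any $\varsigma\ge1$. They argue heuristically that a pervasive break is found after about $m/\min(p_1,\sqrt{mp_2})$ periods.

An attraction of this theory is that it assumes neither independence nor a parametric law for the errors. We ask what the best possible procedure can achieve under the same conditions. Our references to HKTY's statements are to the December 2021 preprint.

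### 1.1 Literature review

The error conditions of HKTY come from Yu et al. (2022) and extend those of Bai (2003). Monitoring the first non-spiked eigenvalue goes back to Barigozzi and Trapani (2020). The bound (1.2) is due to He et al. (2023), who build on Trapani (2018). Our upper bounds use their device of controlling an eigenvalue through entrywise variances. Recent work on breaks in matrix and tensor factor models includes the retrospective methods of Zhang, Cen and Cho (2026), Cen and Cho (2026) and Jing et al. (2026).

Lower bounds on delay usually come from a change of measure (Lai, 1998). For independent data, the optimal delay depends on the horizon at most logarithmically (Yu et al., 2023; Huang and Veeravalli, 2024), even with heavy tails (Tang et al., 2026). Delays of particular CUSUM rules are studied by Aue and Horváth (2004) and Kutta and Dörnemann (2025). We know of no lower bound on delay for the error class of HKTY.

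Our lower bound uses rare exceptional blocks. Such blocks are a familiar way to show that deviation inequalities for dependent sequences are sharp; see, for example, Lesigne and Volný (2001). Here the blocks must reproduce the exact law of a break while respecting row-wise and column-wise summability.

### 1.2 Contributions and structure of the paper

We make three contributions.

1. We give matching lower and upper bounds on the smallest break that can be detected within a prescribed regular delay profile (Theorems 1 and 2).
2. We deduce the minimax delay for three nested classes of breaks (Corollary 1). For pervasive breaks with fixed $C$, $T\asymp m$ and $p_2=o(mp_1)$, it has order $1+\sqrt{m/(p_1p_2)}$. The second term is below HKTY's heuristic delay by a factor of at least $\sqrt{p_1}$.
3. For $p_2=O(mp_1)$, we find the worst-case order of HKTY's eigenvalue over the whole horizon, as long as that order is below $p_1$ (Theorem 3). This yields a counterexample to their null limit theorems (Corollary 2).

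Section 2 sets up the model, Section 3 gives the main results, and Section 4 draws consequences. Section 5 concludes. Assumptions and proofs are in the appendices.

We write $p=p_1p_2$ and $e_t=\mathrm{Vec}(E_t)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $P_A$ is the orthogonal projector onto the column span of $A$. A fixed integer $K\ge1000$ bounds all constants in the assumptions. The constants $c_0,c_1,\dots$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$.

## 2 Model setup and spectral preliminaries

We observe $X_t=S_t+E_t$ for $t\ge1$, where
$$S_t=RF_tC'\quad(t\le\nu),\qquad S_t=\sum_{l=1}^k g_{l,t}L_l\quad(t>\nu).$$
Here $R'R=p_1I$, $C'C=p_2I$ and $1\le k_1,k_2,k\le K$. The $L_l$ are fixed $p_1\times p_2$ matrices. The null is $\nu=\infty$.

Assumptions A1–A3 of Appendix A hold throughout. Assumption A2 is HKTY's condition on the errors. Assumptions A1 and A3 require non-degenerate factors whose sample second moments concentrate on every interval. The dependence between factors and errors is unrestricted.

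The *size* of a break is
$$p^{-1}\sum_l\|(I-P_R)L_l\|_F^2,$$
the mean square per entry of the common component outside the old row loading space. We consider three nested classes.

- **Class 1:** $L_l=\widetilde RA_lC'$, where $\widetilde R$ has at most $K$ columns. This covers the switching and enlargement alternatives of HKTY.
- **Class 2:** $L_l=\widetilde RA_l\widetilde C'$, where $\widetilde R$ and $\widetilde C$ have at most $K$ columns.
- **Class 3:** the $L_l$ are arbitrary, so the post-break model is a vector factor model.

For $u>0$ put $r_u(b,\kappa)=b/p+u/\sqrt\kappa$, and define
$$\begin{aligned}
\rho_1(u)&=\min\{r_u(1,p_2),\ r_u(p_1,p)\},\\
\rho_2(u)&=\min\{r_u(1,1),\ r_u(p_2,p_2),\ r_u(p_1,p_1)\},\\
\rho_3(u)&=r_u(1,1).
\end{aligned} \tag{2.1}$$
In each pair, $b$ measures the mean of a noise matrix and $\kappa$ the amount of averaging it performs.

**Lemma 1.** Let $I$ be an interval of length $n$, and let $u>0$. With probability at least $1-5K^2/(nu^2)$,
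$$\Big\|\sum_Ie_te_t'\Big\|\le Knp\,r_u(1,1),\qquad\Big\|\sum_IE_tE_t'\Big\|\le Knp\,r_u(p_2,p_2),\qquad\Big\|\sum_IE_t'E_t\Big\|\le Knp\,r_u(p_1,p_1),$$
and, simultaneously for all projectors $P$ of rank $k_2$,
$$\Big\|\sum_IE_tPE_t'\Big\|\lesssim\big(1+\sqrt{p_2}\,\|P-P_C\|^2\big)\,np\,\rho_1(u).$$

Let $\widehat P$ project onto the leading $k_2$ eigenvectors of $\sum_{t\le m}X_t'X_t$.

**Lemma 2.** Let $\nu\ge m$ and $0<\eta<1$. With probability at least $1-\eta-c_0/m$,
$$\|\widehat P-P_C\|^2\lesssim p_2^{-1}+(\eta mp_1)^{-1/2}.$$

## 3 Online changepoint detection

A *rule* is a stopping time $\hat t>m$, possibly using randomisation independent of the data. It has *level* $\alpha$ if $\mathbb P(\hat t<\infty)\le\alpha$ under every null. Throughout, $0<\alpha\le1/10$.

Breaks may occur at dates $m\le\nu<T$, where $2m\le T\le\infty$. A *delay profile* is a nondecreasing function $d:[m,\infty)\to[1,\infty)$ such that $d(\nu)/\nu$ is nonincreasing. We want a break at $\nu$ to be detected by time $\nu+d(\nu)$. Set
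$$\Sigma=\sum_{m\le\nu<T}d(\nu)^{-2},\qquad u=\sqrt{\Sigma/\alpha}, \tag{3.1}$$
and suppose in this section that $\Sigma<\infty$. For class 1 only, we also assume
$$p_2\le\alpha mp_1. \tag{3.2}$$

### 3.1 A lower bound for all monitoring schemes

**Theorem 1.** Let $p_1\ge4$ and $a\in\{1,2,3\}$, with (3.2) if $a=1$. Suppose that
$$0<\rho\le\min\{\rho_a(u)/16,\ 1/4\}.$$
Then no rule of level $\alpha$ satisfies $\mathbb P(\hat t\le\nu+d(\nu))\ge1/2$ for all breaks of class $a$ with size at least $\rho$ and date $m\le\nu<T$.

The proof uses one known pair $(R,C)$ and factors that are independent of the errors. Under its alternatives, the errors are Gaussian and serially independent.

Under its null, the errors occasionally enter a *burst*, during which the data have exactly the post-break law. A rule that detects the break must then also stop at the first burst with substantial probability. The work lies in making bursts as frequent as the summability conditions allow. Random signs in the loadings cancel most fourth-order covariances, and a bounded adjustment of the Gaussian covariance cancels further ones when the break is weak.

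### 3.2 Monitoring schemes attaining the bound

Suppose that $4\le d(m)\le m$. Define
$$t_0=m,\qquad n_j=\lfloor d(t_{j-1})/4\rfloor,\qquad t_j=t_{j-1}+n_j,\qquad I_j=(t_{j-1},t_j],$$
and $I_0=(m-n_1,m]$. For each $j\ge1$ with $t_{j-1}<T$, let $V_j=I_{j-1}\cup I_j\cup I_{j+1}$.

An array $(A_t)_{t\in V}$ has three unfoldings: vectorised ($p\times|V|$), row ($p_1\times p_2|V|$) and column ($p_2\times p_1|V|$). Let $\widehat S^{(j)}$ be the array obtained by truncating the singular value decomposition of the following matrix at rank $2K^2$.

- For class 1, use the row unfolding of $(X_t\widehat P)_{t\in V_j}$.
- For class 2, use the vectorised, row or column unfolding of $(X_t)_{t\in V_j}$, according as the first, second or third term attains $\rho_2(u)$.
- For class 3, use the vectorised unfolding of $(X_t)_{t\in V_j}$.

Write $\Delta(A)=\sum_{i>k_1}\lambda_i(\sum_tA_tA_t')$ for the sum of the non-spiked eigenvalues. The rule is
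$$\hat t_a=\min\big\{t_{j+1}:\ \Delta(\widehat S^{(j)})>c_1|V_j|\,p\,\rho_a(u)\big\}.$$

**Theorem 2.** There are constants $c_0,c_1$ for which the following holds. Let $4\le d(m)\le m$. If $a=1$, assume (3.2) and $\min(\alpha m,p_2)\ge c_0$. Then $\hat t_a$ has level $\alpha$. For every break of class $a$ with size at least $c_0\rho_a(u)$ and date $m\le\nu<T$,
$$\mathbb P\big(\nu<\hat t_a\le\nu+d(\nu)\big)\ge1-\alpha-c_0/d(\nu).$$

Thus $\rho_a(u)$ is the detection boundary, without logarithmic gaps, whenever it is at most 1 and $d(m)$ exceeds a constant. The rule uses $K$, $k_1$ and $k_2$, but not the break size. Running all three rules at level $\alpha/3$ adapts to the class.

## 4 Extensions and discussion

### 4.1 Detection delay

Let $d_a^*$ be the infimum of the constants $d\ge1$ with the following property: some rule of level $\alpha$ stops by $\nu+d$, with probability at least $1/2$, under every class $a$ break of size at least $\rho$ and date $m\le\nu<T$.

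**Corollary 1.** Let $T<\infty$, $\rho\le1/4$ and $\min(\rho p_1,\rho p_2,\alpha m\rho^2)\ge c_0$, with (3.2) if $a=1$. Then
$$d_a^*\asymp1+\frac1\rho\sqrt{\frac{T}{\alpha\kappa_a}},\qquad\kappa_1=p_1p_2,\quad\kappa_2=\max(p_1,p_2),\quad\kappa_3=1.$$

For fixed $\alpha$ and $\rho$, a bounded delay is therefore possible exactly when $T=O(\kappa_a)$. Allowing $C$ to change along with $R$ shortens this horizon by the factor $\min(p_1,p_2)$.

The theorems also show a transition for weak breaks. In class 1, for $c_0/p\le\rho\le1/(16p_2)$, the optimal delay has order $1+\rho^{-1}\sqrt{T/(\alpha p_2)}$, provided this is at most a small multiple of $m$ and the conditions of Theorem 2 hold. The gain of $\sqrt{p_1}$ is lost as $\rho$ falls through the order $1/p_2$.

For open-end monitoring, apply Theorem 1 with arbitrarily large finite $T$. It shows that $\sum_\nu d(\nu)^{-2}<\infty$ is necessary. No multiple of $\sqrt{\nu\ln\nu}$ is attainable, whereas Theorem 2 applies to profiles proportional to $\sqrt\nu\ln\nu$.

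### 4.2 The rolling eigenvalue

For $T<\infty$ and $1\le\tau\le T-m$, HKTY's statistic, with $C$ estimated from the training sample, is
$$\widehat\lambda_\tau=\lambda_{k_1+1}\Big(\frac1{mp_2}\sum_{t=\tau+1}^{\tau+m}X_t\widehat PX_t'\Big).$$
Define
$$l^*=p_1\rho_1\Big(\frac{\sqrt T}m\Big)=\min\Big\{\frac1{p_2}+\frac{p_1\sqrt T}{m\sqrt{p_2}},\ \frac{p_1}{p_2}+\frac{\sqrt{Tp_1}}{m\sqrt{p_2}}\Big\}.$$

**Theorem 3.** Let $\min(m,p_1,p_2)\to\infty$ with $p_2=O(mp_1)$.

(i) Under every sequence of nulls, $\max_\tau\widehat\lambda_\tau=O_P(l^*)$.

(ii) If $1/p_2\le l=o(\min(l^*,p_1))$, there is a sequence of nulls under which $\max_\tau\widehat\lambda_\tau/l\to\infty$ in probability.

For $T\asymp m$, the first term in $l^*$ is (1.2) without $1/m$, and the second can be much smaller. Both grow with the horizon, which has the following consequence.

**Corollary 2.** Let $p_1=p_2=m\to\infty$ and $T=\lceil m^\varsigma\rceil$. Let $\varepsilon\in(0,1)$ be HKTY's tuning constant, and suppose $\varsigma>2+2\varepsilon$. Use their schemes with the transformation $x\mapsto(e^x-1)^q$, where $q>\varsigma/\varepsilon$. There is a sequence of nulls satisfying all the hypotheses of their Theorems 1 and 3 under which each scheme raises a false alarm with probability tending to one.

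The step that fails is the passage from a bound for one window to a bound for all windows.

### 4.3 Stronger dependence assumptions

Summability of finitely many further cumulants does not remove the polynomial dependence on $T$.

**Proposition 1.** Let $r\ge2$ be an integer, $p_1\ge4$ and $T<\infty$. Require level $\alpha$ only over nulls whose errors have strong mixing coefficients at most $3h^{1-r}$ at lag $h$, and absolutely summable joint cumulants up to order $r$, with a sufficiently large bound depending on $r$. Suppose such a rule stops by $\nu+n$, with probability at least $1/2$, under every class 1 break with size at least $1/4$, date $m\le\nu<T$ and i.i.d. $N(0,1)$ errors. Then the positive integer $n$ satisfies
$$n^r\ge T/(32\alpha p^{r-1}).$$

## 5 Conclusions

Under HKTY's error conditions, the optimal delay grows as the square root of the horizon. Its dependence on the dimensions is set by how much of the two-way structure survives the break.

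Three limitations should be noted. Apart from the bound with $\kappa=p_1p_2$, our lower bounds on delay let the error covariance change by a bounded amount at the break; we make no claim for a class restricted to stationary errors. Vanishing factors have size zero in our sense and are not covered. Finally, our thresholds establish rates and are not calibrated for practice.

## References

Aue, A. and Horváth, L. (2004). Delay time in sequential detection of change. *Statist. Probab. Lett.* 67.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Barigozzi, M. and Trapani, L. (2020). Sequential testing for structural stability in approximate factor models. *Stochastic Process. Appl.* 130.

Cen, Z. and Cho, H. (2026). Multiple change point detection in the mean and covariance of high-dimensional matrix time series. arXiv:2610.07392.

He, Y., Kong, X., Trapani, L. and Yu, L. (2021). Online change-point detection for matrix-valued time series with latent two-way factor structure. arXiv:2112.13479. Journal version: *Ann. Statist.* 52 (2024).

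He, Y., Kong, X., Trapani, L. and Yu, L. (2023). One-way or two-way factor model for matrix sequences? *J. Econometrics* 235.

Huang, Y.-H. and Veeravalli, V. V. (2024). High probability latency sequential change detection over an unknown finite horizon. arXiv:2408.05817.

Jing, B.-Y., Kong, X., Wang, Y. and Yang, Q. (2026). Factor-based tensor sequence change point detection. arXiv:2612.33083.

Kutta, T. and Dörnemann, N. (2025). Monitoring time series with short detection delay. *Electron. J. Stat.* 19.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.

Lesigne, E. and Volný, D. (2001). Large deviations for martingales. *Stochastic Process. Appl.* 96.

Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

Trapani, L. (2018). A randomized sequential procedure to determine the number of factors. *J. Amer. Statist. Assoc.* 113.

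Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229.

Yu, Y., Madrid Padilla, O. H., Wang, D. and Rinaldo, A. (2023). A note on online change point detection. *Sequential Anal.* 42.

Zhang, Y., Cen, Z. and Cho, H. (2026). Detection and mode-identification of multiple change points in tensor factor models. arXiv:2604.11300.

## Appendix A Assumptions

**Assumption A1.** For $t\le\nu$, $\mathbb EF_tF_t'\succeq I/K$ and $\mathbb EF_t'F_t\succeq I/K$. With $f_t=\mathrm{Vec}(F_t)$, every pre-break interval $I$ satisfies
$$\mathbb E\Big\|\sum_I(f_tf_t'-\mathbb Ef_tf_t')\Big\|_F^2\le K|I|.$$

We denote cells $(i,j)$ by $ij$ or by $x,y,z,w$, and put $\gamma_{ts}(x,y;z,w)=\mathrm{Cov}(e_{x,t}e_{y,t},\,e_{z,s}e_{w,s})$.

**Assumption A2.** For all $t,i,i_1,j,j_1$:

(i) $\mathbb Ee_{ij,t}=0$ and $\mathbb Ee_{ij,t}^8\le K$;

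(ii) $\sum_{s,l,h}|\mathbb Ee_{ij,t}e_{lh,s}|\le K$ and $\sum_{l,h}|\mathbb Ee_{lj,t}e_{ih,t}|\le K$;

(iii) each of the following is at most $K$:

- (a) $\sum_{s,l,h}|\gamma_{ts}(ij,i_1j;ih,lh)|$,
- (b) $\sum_{s,l,h}|\gamma_{ts}(ij,ij_1;lj,lh)|$,
- (c) $\sum_{s,l,h}|\gamma_{ts}(ij,ij;lh,lh)|$,
- (d) $\sum_{s,l,h}|\gamma_{ts}(ij,i_1j_1;ij,lh)+\gamma_{ts}(i_1j,ij_1;lj,ih)|$.

This is HKTY's Assumption B3(i)–(iii). Their positive definiteness condition B3(iv) holds in all our constructions. Their Assumption B4 is not needed for our upper bounds, and Remark B.1 checks it for the constructions.

**Assumption A3.** $\sum_l\|L_l\|_F^2\le Kp$. For $t>\nu$, the vector $g_t=(g_{l,t})_l$ has $\mathbb Eg_tg_t'=I_k$. Every post-break interval $I$ satisfies $\mathbb E\|\sum_I(g_tg_t'-I_k)\|_F^2\le K|I|$.

## Appendix B Technical lemmas and proofs

### B.1 Spectral bounds

**Proof of Lemma 1.** Fix a unit vector $v\in\mathbb R^{p_2}$. We claim that each $W$ in the table satisfies
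$$\|\mathbb EW\|\le Knb,\qquad\mathbb E\|W-\mathbb EW\|_F^2\le Knp^2/\kappa. \tag{B.1}$$

| $W$ | $(b,\kappa)$ |
|---|---|
| $\sum_Ie_te_t'$ | $(1,1)$ |
| $\sum_IE_tE_t'$ | $(p_2,p_2)$ |
| $\sum_IE_t'E_t$ | $(p_1,p_1)$ |
| $W_v=\sum_IE_tvv'E_t'$ | $(1,p_2)$ |
| $\operatorname{tr}W_v$ | $(p_1,p)$ |

The bounds on the means follow from $\|\mathbb Ee_te_t'\|\le K$. By (a) and (b), the entries of the second and third matrices have variance at most $Knp_2$ and $Knp_1$, respectively.

Fix $i,l,j$. The covariance matrices of $(e_{ij,t}e_{lh,t})_{t,h}$ and $(e_{lj,t}e_{ih,t})_{t,h}$ add up to a matrix whose absolute row sums are at most $K$, by (d). Both are positive semidefinite, so each has norm at most $K$. Hence
$$\mathrm{Var}\Big(\sum_Ie_{ij,t}(E_tv)_l\Big)\le Kn.$$
Taking $v$ to be a coordinate vector proves (B.1) for the first matrix. Multiplying by $v_j$, summing over $j$ and using Cauchy–Schwarz gives $\mathrm{Var}((W_v)_{il})\le Knp_2$.

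For the trace, write
$$\operatorname{tr}W_v=\sum_jv_j\sum_{t,i,h}v_he_{ij,t}e_{ih,t}.$$
By (b), the covariance matrix of $(e_{ij,t}e_{ih,t})_{t,i,h}$ has norm at most $K$. Each inner sum therefore has variance at most $Knp_1$, and $\mathrm{Var}(\operatorname{tr}W_v)\le Knp$. This proves (B.1).

By Chebyshev's inequality, $\|W\|\le Knp\,r_u(b,\kappa)$ fails with probability at most $K/(nu^2)$. Apply this to the first three rows of the table, and to the last two for $v$ in an orthonormal basis of the span of $C$. There are $3+2k_2\le5K$ events. Since $\|W_v\|\le\operatorname{tr}W_v$, on their intersection we have
$$\Big\|\sum_IE_tP_CE_t'\Big\|\le K^2np\,\rho_1(u).$$
On the same event, every unit vector $v$ satisfies
$$\|W_v\|\le\min\Big\{\Big\|\sum_Ie_te_t'\Big\|,\Big\|\sum_IE_t'E_t\Big\|\Big\}\le Knp\sqrt{p_2}\,\rho_1(u).$$
The last assertion follows because $P\preceq2P_C+2(P-P_C)^2$ and $P-P_C$ has rank at most $2k_2$. ∎

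**Proof of Lemma 2.** Let $\mathbf X=\mathbf S+\mathbf E$ be the column unfolding of the training sample. As $\mathbf S$ has rank at most $k_2$, we have $\|(I-\widehat P)\mathbf X\|\le\|\mathbf E\|$. Hence $\|(I-\widehat P)\mathbf S\|\le2\|\mathbf E\|$.

By A1, $\mathbf S\mathbf S'\succeq mpP_C/(2K)$ with probability at least $1-c_0/m$. The two projectors have equal rank, so
$$\|\widehat P-P_C\|^2=\|(I-\widehat P)P_C\|^2\le8K\|\mathbf E\|^2/(mp).$$
Now apply Lemma 1 with $u^2=5K^2/(m\eta)$. ∎

### B.2 The burst construction

Fix $0<\omega\le1/2$. A *design* consists of a random sign matrix $\Theta=(\theta_x)$, a symmetric relation called *linking* on cells, and a number $\kappa$. Below, $\sigma_i$ and $\phi_j$ are independent uniform signs.

- **Design A.** $\theta_{ij}=\sigma_i$. No cell is linked to any cell, including itself. Here $\kappa=p$.
- **Design B**, for $\omega p_2\le1/4$. $\theta_{ij}=\sigma_i$. Cells in the same row are linked. Here $\kappa=p_2$.
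- **Design C.** $\theta_{ij}=\sigma_i\phi_j$. Each cell is linked to itself, to its whole row if $\omega p_2\le1/4$, and to its whole column if $\omega p_1\le1/4$. Here
$$\kappa=\max\{1,\ p_1\mathbb 1(\omega p_2>1/4),\ p_2\mathbb 1(\omega p_1>1/4)\}.$$
- **Design D.** The $\theta_x$ are independent uniform signs. Each cell is linked only to itself. Here $\kappa=1$.

Put $\chi_{xy}=0$ if $x$ and $y$ are linked, and $\chi_{xy}=1$ otherwise. The number $M$ of cells linked to a given cell satisfies $\omega M\le1/2$. With $\delta$ the Kronecker symbol, the matrix
$$\Xi_{xy}=\delta_{xy}-\omega\theta_x\theta_y(1-\chi_{xy})$$
therefore has eigenvalues in $[1/2,3/2]$ and absolute row sums at most $3/2$.

Take disjoint blocks after time $m$, of lengths $n_j$. Block $j$ is a burst with probability $\pi_j$, independently across blocks, and has its own independent copy of $\Theta$. Outside bursts, $e_t\sim N(0,I)$. In a burst,
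$$E_t=\sqrt\omega\,g_t\Theta+U_t,\qquad\mathrm{Vec}(U_t)\sim N(0,\Xi), \tag{B.2}$$
where $g_t$ is a uniform sign. Given the burst indicators and sign matrices, all these variables are independent.

The data are $X_t=f_t\mathbf 1\mathbf 1'+E_t$, where the $f_t$ are further independent uniform signs. Thus $R$ and $C$ are vectors of ones, and A1 holds.

**Lemma B.1.** Suppose that for every $j$,
$$\pi_jn_j\omega^2\kappa\le1,\qquad\text{and, in design A,}\quad\pi_j\omega p_2\le2. \tag{B.3}$$
Then the errors satisfy A2. For each fixed $\Theta$, serially independent centred Gaussian errors with covariance $I$ up to some date and $\Xi$ afterwards also satisfy A2.

*Proof.* For a given $t$, let $\xi,\pi,n$ be the burst indicator, burst probability and length of its block. Take $\xi=\pi=0$ outside the blocks.

Conditionally on the indicators and sign matrices, the $e_t$ are independent and symmetric. Their covariance is $I+D_t$, where
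$$D_{xy,t}=\omega\xi\theta_x\theta_y\chi_{xy},$$
and their fourth cumulants are $-2\omega^2\xi\theta_x\theta_y\theta_z\theta_w$.

Eighth moments are at most $105(3/2)^4<K$. In designs B–D, $\mathbb ED_t=0$. In design A, $\mathbb ED_{xy,t}$ equals $\pi\omega$ for cells in the same row and is zero otherwise, so its row sums are at most 2. This gives A2(i) and A2(ii).

Let $\mu=\mathbb E\theta_x\theta_y\theta_z\theta_w\in\{0,1\}$. The law of total covariance gives
$$\begin{aligned}\gamma_{ts}(x,y;z,w)={}&\mathrm{Cov}(D_{xy,t},D_{zw,s})\\&+\mathbb 1(s=t)\big\{\delta_{xz}\delta_{yw}+\delta_{xw}\delta_{yz}+\Lambda+\pi\omega^2\mu(\chi_{xz}\chi_{yw}+\chi_{xw}\chi_{yz}-2)\big\},\end{aligned} \tag{B.4}$$
where
$$\Lambda=\mathbb E(\delta_{xz}D_{yw,t}+\delta_{yw}D_{xz,t}+\delta_{xw}D_{yz,t}+\delta_{yz}D_{xw,t}).$$

We treat the two terms of (d) separately, which gives five sums. In each, $x$ and $y$ are fixed and the pairs $(z,w)$ are distinct.

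*The braces in (B.4).* The Kronecker products contribute at most 2, and $\Lambda$ contributes at most 8. The last term vanishes in design A. In the other designs it vanishes unless $\mu=1$ and one of $z,w$ is linked to $x$ or $y$.

There are at most $2M$ choices for that cell. Given it, $\mu=1$ determines the other cell in designs C and D, and determines its row in design B. So at most $4M^2$ pairs contribute, with total at most $8\omega^2M^2\le2$.

*The first term in (B.4).* It vanishes unless $s$ and $t$ share a block, and is then at most $\pi\omega^2\mu\chi_{xy}\chi_{zw}$ in absolute value. In design A this uses the fact that $\mu=1$ whenever both means are nonzero. We claim that at most $2\kappa$ values of $(l,h)$ have $\mu\chi_{xy}\chi_{zw}=1$.

- In design A there are only $p=\kappa$ values.
- In design B, $\chi_{xy}=0$ in (b) and (c). In (a) and both parts of (d), $\mu=1$ forces $l=i_1$, leaving $p_2$ values.
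- In design C, $\chi_{xy}=0$ in (c), and both parts of (d) force $(l,h)=(i_1,j_1)$. In (a), $\mu=1$ forces $l=i_1$, leaving $p_2$ values, and $\chi_{xy}=0$ if $\omega p_1\le1/4$. In (b), it forces $h=j_1$, leaving $p_1$ values, and $\chi_{xy}=0$ if $\omega p_2\le1/4$.
- In design D we need $x\ne y$ and $\{z,w\}=\{x,y\}$, leaving at most two values.

The first term thus contributes at most $2\pi n\omega^2\kappa\le2$. Each of the five sums is at most 14, which proves A2(iii).

For the Gaussian errors, A2(i) is immediate. Both sums in A2(ii) are at most $1+\omega M$, because $lj$ and $ih$ are linked exactly when $ij$ and $lh$ are. Isserlis' formula bounds each of the five sums by $2(3/2)^2$. ∎

**Remark B.1.** Let $\zeta_x=N^{-1/2}\sum_{t\le N}f_te_{x,t}$ for a sample size $N\ge m$. HKTY's Assumption B4 holds if $\mathbb E\zeta\zeta'$ has bounded absolute row sums, and $\mathrm{Cov}(\zeta_x\zeta_y,\zeta_z\zeta_w)$ has bounded sums over the index patterns (a) and (b). The row sums are at most 3. Moreover,
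$$N^2\mathrm{Cov}(\zeta_x\zeta_y,\zeta_z\zeta_w)=\sum_{t,s}\gamma_{ts}(x,y;z,w)+\sum_{t\ne s}\mathbb E(e_{x,t}e_{z,t}e_{y,s}e_{w,s}+e_{x,t}e_{w,t}e_{y,s}e_{z,s}).$$
Split each fourth moment in the last sum into a product of second moments and a covariance, and apply (B.4). The sum over either pattern is at most $14/N+18+2N_\mu/(N\kappa)$, where $N_\mu$ counts the $(l,h)$ with $\mu=1$.

We have $N_\mu\le\kappa$ in design A and $N_\mu\le\kappa\max(p_1,p_2)$ in every design. So B4 always holds in design A, and it holds in all designs when $\max(p_1,p_2)=O(m)$.

### B.3 Proofs of the main results

**Proof of Theorem 1.** Put $\omega=2\rho$. Every pair $(b,\kappa)$ in the definition of $\rho_a$ satisfies
$$\omega\le b/(4p)\qquad\text{or}\qquad\omega^2\kappa\le u^2/16. \tag{B.5}$$

*Case $\omega p\le1/4$.* Fix $\theta_{ij}=(-1)^i$, and add $\sqrt\omega g_t\Theta$ to i.i.d. $N(0,1)$ errors for all $t>m$. The resulting errors are serially independent, and the sums in A2(ii) are at most $1+\omega p$. The terms of order $\omega^2$ in $\gamma_{tt}$ cancel as in (B.4), so each of the five sums is at most $2+4\omega p$.

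The data therefore form a null. They are also a class 1 break at $m$ of size at least $\rho$. Since $\alpha<1/2$, no rule has both required properties.

*Case $\omega p>1/4$.* For $a=1$, use design B if $\omega p_2\le1/4$ and design A otherwise. For $a=2$ use design C, and for $a=3$ use design D. In every case, (B.5) gives $\omega^2\kappa\le u^2/16$ for the $\kappa$ of the design.

Set $s_0=m$. While $s_{j-1}<T$, put
$$n_j=\lfloor d(s_{j-1})\rfloor,\qquad s_j=s_{j-1}+n_j,\qquad\pi_j=\min\{1,\ 16/(n_ju^2)\}.$$
The blocks are $(s_{j-1},s_j]$, and the first condition in (B.3) holds.

For the second condition, note that $d(2m)\le2d(m)\le4n_1$. Thus $\Sigma\ge m/(16n_1^2)$ and $n_ju\ge\sqrt{m/\alpha}/4$. In design A, (3.2) then gives
$$\pi_j\omega p_2\le\frac4{n_ju}\sqrt{\frac{p_2}{p_1}}\le16\sqrt{\frac{\alpha p_2}{mp_1}}\le16\alpha\le2.$$
By Lemma B.1 we have constructed a null. Since $d$ is nondecreasing,
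$$\sum_j\frac1{n_j}\ge\sum_j\frac{n_j}{d(s_{j-1})^2}\ge\Sigma,\qquad\text{so}\qquad\sum_j\pi_j\ge\min(1,16\alpha).$$

Condition on the first burst being block $j$, and on its sign matrix $\Theta$. Up to time $s_j$, the data then have exactly the law of a break at $\nu=s_{j-1}$. This break has $L_1=\mathbf 1\mathbf 1'$, $L_2=\sqrt\omega\Theta$, factors $(f_t,g_t)$, and the Gaussian errors of Lemma B.1. It satisfies A1–A3 and belongs to class $a$.

Its size is at least $\rho$ whenever $\|P_R\Theta\|_F^2\le p/2$. In every design $\mathbb E\|P_R\Theta\|_F^2=p_2$, so by Markov's inequality this event has probability at least $1-2/p_1\ge1/2$.

A rule with the stated detection property would then stop by $s_j$ with conditional probability at least $1/2$. Summing over $j$, under the null,
$$\mathbb P(\hat t<\infty)\ge\tfrac14\big(1-e^{-\sum_j\pi_j}\big)\ge\tfrac18\min(1,16\alpha)>\alpha. \tag{B.6}$$
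This contradicts the level. ∎

**Proof of Theorem 2.** *The grid.* Since $d(t)\le t$ and $d(t)/t$ is nonincreasing, $d(t_j)\le\frac54d(t_{j-1})$. Also $d(t_{j-1})/8\le n_j\le d(t_{j-1})/4$. So if $t_{j-1}\le\nu<t_j$, all three intervals in $V_j$ have length of order $d(\nu)$, and $t_{j+1}\le\nu+d(\nu)$. Furthermore,
$$\frac1{n_j}\le100\sum_{t_{j-1}\le s<t_j}d(s)^{-2}.$$
Only the last of these ranges can extend beyond $T$, and its $1/n_j$ is at most the preceding one. Therefore $\sum_j|V_j|^{-1}\le200\Sigma$.

*The good event.* Apply Lemma 1 to every $V_j$, with $c_2u$ in place of $u$. The total failure probability is at most $1000K^2\alpha/c_2^2$, which is at most $\alpha/2$ for large $c_2$.

For $a=1$, also apply Lemma 2 with $\eta=\alpha/4$. By (3.2) and $\min(\alpha m,p_2)\ge c_0$, with probability at least $1-\alpha/2$ we have both $\|\widehat P-P_C\|^2\lesssim p_2^{-1/2}$ and $\|\widehat P-P_C\|^2\le1/2$. We work on the intersection of these events.

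Let $S^\circ=(S_t\widehat P)_{t\in V_j}$ if $a=1$, and $S^\circ=(S_t)_{t\in V_j}$ otherwise. Its chosen unfolding has rank at most $J=2K^2$, both under the null and under class $a$.

Let $\mathbf N$ be the corresponding noise matrix. The error of the rank $J$ truncation has rank at most $2J$ and norm at most $2\|\mathbf N\|$. For a suitable $c_1$, Lemma 1 gives
$$\|\widehat S^{(j)}-S^\circ\|_F^2\le8J\|\mathbf N\|^2\le H_j:=c_1|V_j|\,p\,\rho_a(u).$$

Now $\Delta(A)=\min_P\sum_t\|(I-P)A_t\|_F^2$, with the minimum over projectors of rank $k_1$. So $\sqrt\Delta$ is 1-Lipschitz in Frobenius norm. A pre-break window has $\Delta(S^\circ)=0$ and raises no alarm. This proves the level, and excludes an alarm at or before $\nu$.

*Detection.* Let $t_{j-1}\le\nu<t_j$, let $\rho$ be the break size, and put $n=|V_j|$. By A1, A3 and Chebyshev's inequality, with probability at least $1-c_0/d(\nu)$,
$$\sum_{I_{j-1}}S_tS_t'\succeq c_3npP_R,\qquad\sum_{I_{j+1}}\|(I-P_R)S_t\|_F^2\ge c_3np\rho,\qquad\sum_{I_{j+1}}\|S_t\|_F^2\le c_4np.$$

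Let $P$ attain $\Delta_0=\Delta((S_t)_{t\in V_j})$. The first inequality gives $c_3np\|P-P_R\|^2\le\Delta_0$. The other two then give
$$\sqrt{c_3np\rho}\le\sqrt{\Delta_0}+\|P-P_R\|\sqrt{c_4np}\lesssim\sqrt{\Delta_0}.$$

In class 1, the rows of every $S_t$ lie in the span of $C$, on which $\|\widehat Pv\|^2\ge\|v\|^2/2$. Thus in every class $\Delta(S^\circ)\ge\Delta_0/2\gtrsim np\rho$.

If $\rho\ge c_0\rho_a(u)$ with $c_0$ large, then $\Delta(S^\circ)>4H_j$. Hence $\Delta(\widehat S^{(j)})>H_j$, and the rule stops by $t_{j+1}$. ∎

**Proof of Corollary 1.** By (2.1),
$$u/\sqrt{\kappa_a}\le\rho_a(u)\le1/\min(p_1,p_2)+u/\sqrt{\kappa_a}.$$
A constant profile $d$ has $u^2\ge T/(2\alpha d^2)$, so Theorem 1 gives the lower bound.

For the upper bound, let $d$ be a large multiple of the stated rate and use the profile $\min(\nu,d)$. Then $\Sigma\le2/m+T/d^2$, and the hypotheses make $\rho_a(u)$ a sufficiently small multiple of $\rho$. Theorem 2 gives detection probability at least $1/2$. ∎

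**Proof of Theorem 3.** Put $u=\sqrt T/m$.

(i) The projected common component has row rank at most $k_1$, so
$$mp_2\widehat\lambda_\tau\le\Big\|\sum_{t=\tau+1}^{\tau+m}E_t\widehat PE_t'\Big\|.$$
The summands are positive semidefinite, and every window lies in one of at most $T/m$ intervals $(jm,(j+2)m]$. Apply Lemma 1 to these intervals with $Au$ in place of $u$, for a large constant $A$. The total failure probability is at most $5K^2/A^2$. Lemma 2 gives $\sqrt{p_2}\|\widehat P-P_C\|^2=O_P(1)$, and (i) follows.

(ii) Choose $\omega$ with $l/p_1=o(\omega)$ and $\omega=o(\min(\rho_1(u),1))$. Then $\omega p\to\infty$. Use design B if $\omega p_2\le1/4$ and design A otherwise. By (2.1), $\omega^2\kappa=o(u^2)$.

Take $B=\lfloor T/m\rfloor-1\ge T/(3m)$ consecutive blocks of length $m$, with $\pi=\min(1,A/B)$. Then $\pi m\omega^2\kappa\le3A\omega^2\kappa/u^2$. In design A, also $\pi\omega p_2\le A\cdot o(\sqrt{p_2/(Tp_1)})$. If $A\to\infty$ slowly enough, (B.3) holds and a burst occurs with probability tending to one.

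Write $\widehat P=\hat v\hat v'$. It is independent of the blocks, and $(\mathbf 1'\hat v)^2\ge p_2/2$ with probability tending to one, by Lemma 2. In the first burst,
$$X_t\hat v=(\mathbf 1'\hat v)(f_t\mathbf 1+\sqrt\omega g_t\sigma)+U_t\hat v.$$
The Gram matrices of $(\mathbf 1,\sigma)/\sqrt{p_1}$ and $(f_t,g_t)_t/\sqrt m$ converge in probability to $I_2$. Over the block, the first term therefore has squared second singular value at least $(1-o_P(1))\omega mp/2$.

After projection onto the span of $\mathbf 1$ and $\sigma$, the second term has expected squared Frobenius norm at most $3m=o(\omega mp)$. Projection cannot increase singular values. So $\widehat\lambda_\tau\ge\omega p_1/3$ on this window with probability tending to one, which proves (ii). ∎

**Proof of Corollary 2.** Choose $\varepsilon<\varepsilon'<\min(1,\varsigma/2-1)$. Use the preceding construction with $\omega=m^{\varepsilon'-1}$, which falls under design A.

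HKTY's Assumptions B1, B2, C1 and C2 are immediate. Their B3 and B4 follow from Lemma B.1 and Remark B.1. Their exponent $\delta$ equals $\varepsilon$, and their restriction (3.17) holds because $q\varepsilon>\varsigma$.

On the first burst, $\widehat\lambda_\tau\ge m^{\varepsilon'}/3$ with probability tending to one. This remains true with $\widehat P$ replaced by any data-dependent projector $P$ satisfying $\|P\mathbf 1\|^2\ge p_2/2$. Indeed, the signal has squared second singular value at least $(1-o_P(1))m^{2+\varepsilon'}/2$. The projected noise has squared norm at most that of an $m\times m^2$ standard Gaussian matrix, which is $O_P(m^2)$. By the perturbation argument of Lemma 2, this covers estimates of $C$ from the whole sample or the current window, with or without extra eigenvectors.

HKTY's trace normaliser on this window is at most $(mp)^{-1}\sum\|X_t\|_F^2=O_P(1)$. Their transformed eigenvalue $\psi_\tau$ thus exceeds every fixed power of $m$ with probability tending to one. All other $\psi_\tau$ are nonnegative. The added Gaussian variables, their partial sums and all the boundaries are of polynomial order in $m$. Every scheme therefore rejects with probability tending to one. ∎

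**Proof of Proposition 1.** Use design A with $\omega=1/2$, consecutive blocks of length $n$, and $\pi=(np)^{1-r}$. Then (B.3) holds.

Joint cumulants across different blocks vanish. Within a block, moments of order at most $r$ differ from those of i.i.d. $N(0,1)$ variables by $O_r(\pi)$, and hence so do cumulants. Each cumulant sum has at most $(np)^{r-1}$ such terms, so it is bounded in terms of $r$.

The mixing coefficient vanishes at lags $h\ge n$. For $h<n$, suppressing a burst in the block that straddles the gap changes the law by at most $\pi$ in total variation, and makes past and future independent. The coefficient is therefore at most $3\pi\le3h^{1-r}$.

The imitated breaks have i.i.d. $N(0,1)$ errors, and there are at least $T/(2n)$ blocks. The argument for (B.6) forces $\pi T/(2n)<16\alpha$, which is the claim. ∎
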